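\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{mathtools,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{A Sharp Threshold for the Joint Normal--Poisson Law of Sums\\ and Extremes of Gaussian Sample Correlations When $p\gg n$}
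\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum--maximum asymptotic independence in high-dimensional testing is usually proved for the largest statistic, or for a fixed number of the largest. We determine how far into the order statistics the joint limit law extends. We consider the sample correlations of $p$ independent Gaussian variables with $n$ degrees of freedom, assuming $(\log p)^A\le\min(n,p/n)$ for an absolute constant $A$. If $k\le(1-\eps)np$, the $k$ smallest pairwise $p$-values, rescaled, are close in total variation to the first $k$ points of a Poisson process. Moreover, every event determined by them is asymptotically independent of the sum of any fixed square-integrable score. If $k>np$, their law is singular with respect to the Poisson law. The standard Chen--Stein bound reaches only $k=o(\sqrt p)$. The main step is to show that the largest correlations have a well-conditioned Jacobian with respect to the data until they use up almost all of its $np$ degrees of freedom.
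\end{abstract}

\section{Introduction}

The asymptotic independence of sums and maxima is classical for independent and weakly dependent sequences \citep{ChowTeugels,Hsing}. In high-dimensional independence testing, it justifies combining a test for dense alternatives with a test for sparse ones \citep{LiXue,He}. \citet{Shi} reduces such results to two ingredients: an exactly independent proxy for the sum, and a Bonferroni expansion over finitely many exceedances. He proposes extending them from the maximum to the extreme point process.

For sample correlations, the limit of the maximum was found by \citet{Jiang}; see also \citet{CaiJiang}. \citet{HMY} prove convergence of the extreme point process, and \citet{HK} prove its independence from the Frobenius norm for sample covariances. These results concern a fixed number of extremes. \citet{Arenaza} obtain a total variation bound from the Chen--Stein theorem of \citet{AGG}. With the usual dependency neighborhoods, that theorem has an error of order $k^2/p$ for $k$ extremes. Limit laws are also known for particular statistics involving many correlations \citep{JiangPham,ZhaoMa}.

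Adaptive tests, however, use a growing number of extremes, and use them in many different ways. We therefore ask for the largest $k$ such that the \emph{whole joint law} of the $k$ largest correlations is asymptotically Poisson and independent of the sum.

Let $Z$ be a $p\times n$ standard Gaussian matrix with rows $z_1,\ldots,z_p$. For each of the $d=\binom p2$ pairs $e=ab$, put
\[
x_e=\sqrt n\,\frac{\langle z_a,z_b\rangle}{|z_a||z_b|}.
\]
The $x_e/\sqrt n$ are distributed as the Pearson correlations of $n+1$ observations of $p$ independent Gaussian variables. They are pairwise independent, and the law $\mu$ of $x_e$ has density $\phi_n(x)\propto(1-x^2/n)_+^{(n-3)/2}$. Let $P_{(1)}\le\cdots\le P_{(d)}$ be the ordered $p$-values $\mu\{x:|x|>|x_e|\}$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, and write
\[
\bm P_k=(dP_{(1)},\ldots,dP_{(k)}),\qquad \bm\Gamma_k=(\Gamma_1,\ldots,\Gamma_k).
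\]
Fix a Borel function $f:\R\to\R^K$ with finite, nonsingular covariance matrix $\Sigma_f$ under $N(0,1)$. Set
\[
\bm T_n=d^{-1/2}\sum_e\{f(x_e)-\Ee f(x_e)\},\qquad \bm T\sim N(0,\Sigma_f).
\]
This includes the sum of squared correlations and every finite block of $L_q$ statistics. Define
\[
\Delta_{n,k}=\sup_{\bm s\in\R^K}\ \sup_{\mathcal A\subseteq\R^k\text{ Borel}}
\bigl|\Pp\{\bm T_n\le\bm s,\ \bm P_k\in\mathcal A\}-\Pp\{\bm T\le\bm s\}\Pp\{\bm\Gamma_k\in\mathcal A\}\bigr|.
\]

\begin{theorem}[Sharp threshold]\label{thm:main}
There is an absolute constant $A$ with the following property. Suppose that $n\to\infty$, $p=p_n\ge n$, and
\begin{equation}\label{eq:regime}
(\log p)^A\le\min(n,\,p/n).
\end{equation}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $k\le(1-\eps)np$ for a fixed $\eps\in(0,1)$, then $\Delta_{n,k}\to0$.
\item If $np<k\le d$, then the laws of $\bm P_k$ and $\bm\Gamma_k$ are mutually singular, and $\Delta_{n,k}=1$.
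\end{enumerate}
\end{theorem}

Condition \eqref{eq:regime} covers $n^{1+c}\le p\le\exp(n^{1/A})$ for every $c>0$. Part (b) is a dimension count. Part (a) shows that, to first order in $k$, this is the only obstruction.

The main difficulty appears when $k>np/2$. A typical variable then takes part in more than $n$ of the $k$ largest correlations. Given the other variables, these correlations have a singular law, so they cannot be replaced directly by independent ones, one variable at a time. Our proof has four steps.

\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Add a small noise to every correlation and replace a few columns by independent entries. The unordered entries are then nearly an i.i.d.\ sample (Section~\ref{sec:replace}).
\item Show that the noise cannot be detected on a set of correlations whose Jacobian is well conditioned (Section~\ref{sec:smooth}).
\item Show that the noise hides the replaced columns (Section~\ref{sec:delete}).
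\item Verify the Jacobian condition for the largest $(1-\eps)np$ correlations (Section~\ref{sec:app}).
\end{enumerate}

Several ideas come from other settings. Step (i) combines vertex-by-vertex second moments \citep{BBH} with the effect of shuffling \citep{Balle,HNW}. Step (ii) uses Malliavin's integration by parts. The Jacobian in step (iv) is a rigidity matrix. Its generic rank for Erd\H os--R\'enyi graphs in growing dimension is studied by \citet{KLM} and \citet{PP}. Here we need a quantitative bound for a graph selected by the data. Our resolvent argument uses the recursive moment method of \citet{LS}.

Throughout, \eqref{eq:regime} holds with $A$ large, $n$ is sufficiently large, and
\[
\ell=\log p,\qquad N=np,\qquad \sigma=N^{-3/10}.
\]
The array $\xi=(\xi_e)$ consists of standard normal variables independent of each other and of everything else. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The constants $C,c>0$ are absolute. ``With high probability'' means with probability tending to one. With $\phi$ the standard normal density, we have $\phi_n\le C\phi$ everywhere and $\phi_n/\phi\to1$ uniformly on $[-\ell,\ell]$.

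\section{Noisy correlations and the replacement reduction}\label{sec:replace}

For $1\le j\le p$, obtain $x^{(j)}$ from $x=(x_e)$ by replacing every $x_{ab}$ with $\max(a,b)>j$ by an independent draw from $\mu$. Thus $x^{(p)}=x$, while $x^{(1)}$ is i.i.d. Let $\cY_j$ be the multiset of entries of $x^{(j)}+\sigma\xi$, where an entry outside $[-\ell,\ell]$ is recorded only as a symbol $\dagger$. For each $j$, with high probability no $\dagger$ occurs. Put
\[
\Theta=\lceil1+\ell/\sigma\rceil,\qquad r=\lfloor\Theta\ell^2/n\rfloor,
\qquad\text{so that}\quad r/p\le C\ell^3N^{-7/10}.
\]

\begin{theorem}[Replacement principle]\label{thm:replace}
Under \eqref{eq:regime}, $\TV(\cY_{p-r},\cY_1)\le C\ell/\sqrt n$.
\end{theorem}

\begin{proof}
\emph{Two operators.}
Let $\nu$ be the law of one recorded entry. Let $\varrho_v$ be the density, with respect to $\mu$, of the noiseless entry given that $v$ is recorded. The operator $\cC=\int\varrho_v\otimes\varrho_v\,d\nu(v)$ on $L^2(\mu)$ is a positive semidefinite contraction that fixes the constants. Write $q(v\mid x)$ for the conditional density of the record with respect to Lebesgue measure plus a unit atom at $\dagger$, and $q(v)$ for its marginal density. Then
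\[
\tr\cC=\iint\frac{q(v\mid x)^2}{q(v)}\,d\mu(x)\,dv\le\int\sup_xq(v\mid x)\,dv\le\Theta.
\]

For unit vectors $y,y'$ with $\langle y,y'\rangle=t$, define $\cK_t$ on $L^2(\mu)$ by
\[
\langle g,\cK_tg'\rangle=\Ee\, g(\sqrt n\langle X,y\rangle)\,g'(\sqrt n\langle X,y'\rangle),
\qquad X\text{ uniform on }S^{n-1}.
\]
By the Funk--Hecke formula, the Gegenbauer polynomials diagonalize $\cK_t$. The eigenvalues are given by Laplace's integral,
\[
\lambda_i(t)=\Ee\bigl(t+\mathrm i\sqrt{1-t^2}\,\omega\bigr)^i,\qquad i\ge0,
\]
where $\omega$ is one coordinate of a uniform point of $S^{n-2}$. The squared modulus of the expression in parentheses is $1-(1-t^2)(1-\omega^2)$. Summing a geometric series gives, for $|t|\le1/2$,
\begin{equation}\label{eq:alpha}
\alpha(t):=\sum_{i\ge1}|\lambda_i(t)|\le\Ee\frac{2(|t|+|\omega|)}{(1-t^2)(1-\omega^2)}\le C(|t|+n^{-1/2}).
\end{equation}
Let $\tau_i(t)$ be the trace of $(\cC^{1/2}\cK_t\cC^{1/2})^i$ on the mean-zero functions. Then $|\tau_i(t)|\le\min\{\alpha(t)^i,\Theta\}$.

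\emph{One replacement.}
Fix $1\le j\le p-r-1$ and put
\[
M=d-\binom j2,\qquad \vartheta=\frac jM\le\frac1{p-j}\le\frac1{r+1}.
\]
Condition on $X_a=z_a/|z_a|$ for $a\le j$, and on the recorded entries among these variables. The remaining $M$ entries of $\cY_j$ have law $\nu^M$. Those of $\cY_{j+1}$, with column $j+1$ listed first, have relative density
\[
L(v)=\Ee_y\prod_{a\le j}\varrho_{v_a}(\sqrt n\langle X_a,y\rangle),
\]
where $y$ is uniform on $S^{n-1}$. Let $\bar L$ be the average of $L$ over all permutations of the $M$ coordinates. Since only the multiset is observed,
\begin{equation}\label{eq:onestep}
\TV(\cY_{j+1},\cY_j)^2\le\Ee\int\bar L^2\,d\nu^M-1.
\end{equation}

Let $\pi$ be a uniform permutation of $\{1,\ldots,M\}$. Let $t=\langle y,y'\rangle$, with $y'$ an independent copy of $y$. Averaging over the independent $X_a$ gives
\[
\Ee\int\bar L^2\,d\nu^M=\Ee_{t,\pi}\int\prod_{a\le j}\langle\varrho_{v_a},\cK_t\varrho_{v_{\pi(a)}}\rangle\,d\nu^M(v).
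\]
The arcs $a\to\pi(a)$, $a\le j$, form disjoint paths and cycles. A path integrates to $1$, because $\int\varrho_v\,d\nu(v)=1$. A cycle of length $i$ integrates to $\tr(\cK_t\cC)^i=1+\tau_i(t)$.

Expand the product over cycles. A given set of $m$ indices is invariant under $\pi$ with probability $1/\binom Mm$, and $\pi$ is then uniform on it. Therefore
\begin{equation}\label{eq:cycle}
\Ee\int\bar L^2\,d\nu^M=1+\sum_{m=1}^j\frac{\binom jm}{\binom Mm}\,\Ee\, I_m(t),
\end{equation}
where $I_m(t)$ is the average of $\prod_{\text{cycles}}\tau_{\text{length}}(t)$ over the permutations of $m$ objects. The coefficient of the $m$th term is at most $\vartheta^m$. The term $m=1$ vanishes, since by pairwise independence $\Ee\cK_t$ is the projection onto the constants.

\emph{The terms $m\ge2$.}
Choose an absolute $t_0>0$ such that $\alpha(t)\le1/2$ for $|t|\le t_0$. In this range $|I_m|\le\alpha^m$, so by \eqref{eq:alpha} the contribution is at most $C\vartheta^2/n$.

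The event $|t|>t_0$ has probability at most $2e^{-cn}$. On it we use $|I_m|\le\binom{\Theta+m-1}m$, which gives
\[
\sum_{m=2}^j\vartheta^m|I_m|\le\Bigl(\sum_{m=0}^j\vartheta^m\Bigr)^\Theta\le e^{2\vartheta\ell\Theta}\le e^{2n/\ell}.
\]
For the middle inequality, bound the inner sum by $e^{2\vartheta}$ if $\vartheta\le1/2$, and by $p$ otherwise. Now \eqref{eq:onestep} and \eqref{eq:cycle} yield
\[
\TV(\cY_{j+1},\cY_j)\le\frac{C}{(p-j)\sqrt n}+e^{-cn}.
\]
Summing over $j$ completes the proof.
\end{proof}

\section{A smoothing criterion}\label{sec:smooth}

A \emph{graph} will be a set of unordered pairs from $\{1,\ldots,p\}$ that contains every loop $aa$. The neighborhood $\cN(a)$ includes $a$. The \emph{degree} of $a$ is $\#\cN(a)$, and the \emph{codegree} of $a\ne b$ is $\#(\cN(a)\cap\cN(b))$.

Put $U_{ab}=\langle z_a,z_b\rangle/\sqrt n$ for $a\ne b$, and $U_{aa}=|z_a|^2/(2\sqrt n)$. The Jacobian $J=J(Z)$ of $U$ is linear in $Z$. Its nonzero entries are
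\[
J_{ab,(a,i)}=z_{bi}/\sqrt n,\qquad 1\le a,b\le p,\quad 1\le i\le n.
\]
Let $J_H$ consist of the rows indexed by a graph $H$, and set $s_{\min}(J_H)=\min_{|\omega|=1}|J_H^\top\omega|$.

The Gaussian norm bound and a union bound show that, with probability at least $1-e^{-n}$, every submatrix formed by at most $2n$ rows of $Z$ has squared norm at most $Cn\ell$. Also $|J_H^\top\omega|^2=n^{-1}\sum_a|\sum_{b\in\cN(a)}\omega_{ab}z_b|^2$. On that event, therefore,
\begin{equation}\label{eq:Jnorm}
\|J_H(Z)\|^2\le C\ell\qquad\text{for every $H$ with all degrees less than }2n.
\end{equation}

\paragraph{Derivative bounds.}
For a smooth matrix function $Q$ on $\R^N$ with at most $N$ rows and columns, define pointwise
\begin{align*}
[Q]_1&=\max\Bigl\{\|Q\|,\ \Bigl\|\sum_j\partial_jQ^\top\partial_jQ\Bigr\|^{1/2},\ \Bigl\|\sum_j\partial_jQ\,\partial_jQ^\top\Bigr\|^{1/2}\Bigr\},\\
[Q]_2&=\max\{[Q]_1,\ N^{-1/2}|\nabla^2Q|\}.
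\end{align*}
Both are invariant under transposition. For any matrix or vector $F$ we have $\sum_j|\partial_jQ\,F|^2\le[Q]_1^2|F|^2$. In particular, $|Q|$ and $|\nabla Q|$ are at most $\sqrt N[Q]_1$, and the gradient of each entry has norm at most $[Q]_1$. These inequalities and the product rule give, for $i=1,2$,
\begin{equation}\label{eq:calculus}
[QQ']_i\le4[Q]_i[Q']_i,\qquad [Q^{-1}]_i\le3(1+\|Q^{-1}\|)^3(1+[Q]_i)^2.
\end{equation}
Writing $\bm e$ for coordinate vectors, we have
\begin{equation}\label{eq:dJ}
\frac{\partial J_H}{\partial z_{ci}}=n^{-1/2}\sum_{c'\in\cN(c)}\bm e_{cc'}\bm e_{(c',i)}^\top.
\end{equation}
If all degrees are less than $2n$, the two sums defining $[J_H]_1$ are diagonal with entries at most $2$. Hence $[J_H]_2\le\max\{\|J_H\|,\sqrt2\}$.

\begin{theorem}[Smoothing criterion]\label{thm:smooth}
There is an absolute constant $\gamma>0$ with the following property. Let $H$ be a deterministic graph with all degrees less than $2n$. Let $Z^\circ$ be a deterministic matrix with
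\begin{equation}\label{eq:conditioned}
s_{\min}(J_H(Z^\circ))\ge p^{-\gamma},\qquad\|J_H(Z^\circ)\|\le\ell.
\end{equation}
Compute $x$ from $Z=\sqrt{1-\zeta}\,Z^\circ+\sqrt\zeta\,Y$, where $Y$ is standard Gaussian and $\zeta=p^{-3\gamma}$. Then, with $e$ ranging over the non-loops of $H$,
\[
\TV\bigl((x_e)_e,\,(x_e+\sigma\xi_e)_e\bigr)\longrightarrow0
\]
uniformly in $H$ and $Z^\circ$.
\end{theorem}

\begin{proof}
\emph{A cutoff.}
Because $H$ contains all loops, $\|Y\|_H:=\|J_H(Y)\|$ is a norm. By \eqref{eq:Jnorm}, it is at most $\ell$ with probability at least $1-e^{-n}$. Let $Y'$ be an independent copy of $Y$. Take a smooth $\chi_0:[0,1]\to[0,1]$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$, and put
\[
\chi(Y)=\chi_0\bigl(\Pp\{\|Y+Y'\|_H\le2\ell\mid Y\}\bigr).
\]
Then $\chi=1$ if $\|Y\|_H\le\ell$, and $\chi=0$ if $\|Y\|_H>3\ell$. The first two derivatives of the conditional probability are Hermite coefficients of an indicator function. Bessel's inequality thus gives $|\nabla\chi|+|\nabla^2\chi|\le C$. On the support of $\chi$, the matrix $J_H=J_H(Z)$ satisfies $s_{\min}(J_H)\ge p^{-\gamma}/2$ and $\|J_H\|\le2\ell$. Its loop rows show that $0<|z_a|^2/n\le4\ell^2$.

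\emph{Integration by parts.}
Let $F$ be continuous with $|F|\le1$. Regard $h_s=\Ee_\xi F((x_e+\sqrt s\,\xi_e)_e)$ as a function of $U=(U_e)_{e\in H}$. For $a\ne b$ we have $x_{ab}=U_{ab}/\sqrt{c_{ab}}$, where $c_{ab}=|z_a|^2|z_b|^2/n^2$ depends only on the loop coordinates. Setting $c_{aa}=0$, we get
\[
\partial_sh_s=\frac12\sum_{e\in H}c_e\,\partial_e^2h_s,\qquad s>0.
\]
In the rest of the proof, $\nabla$ is taken with respect to $Y$. Define
\[
J^+=\zeta^{-1/2}J_H^\top(J_HJ_H^\top)^{-1},\qquad Q=J^+\diag(c)(J^+)^\top,\qquad
\bm b=J^+\bigl(\langle Q,\nabla^2U_e\rangle\bigr)_{e\in H}.
\]
Since $J^+$ is a right inverse of $\nabla U$, the chain rule gives
\[
\sum_ec_e(\partial_e^2h_s)(U)=\langle Q,\nabla^2(h_s\circ U)\rangle-\langle\bm b,\nabla(h_s\circ U)\rangle.
\]
Let $\delta(\bm v)=\langle Y,\bm v\rangle-\dv\bm v$ be the Gaussian divergence, applied row by row to matrices. Since $\chi$ has compact support,
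\[
\Ee\,\chi\,\partial_sh_s(U)=\tfrac12\,\Ee\, h_s(U)\{\delta(\delta(\chi Q))-\delta(\chi\bm b)\}.
\]
We use the standard relations $\Ee\,\delta(\bm v)^2\le\Ee|\bm v|^2+\Ee|\nabla\bm v|^2$ and $\partial_j\delta(\bm v)=v_j+\delta(\partial_j\bm v)$. They give
\begin{equation}\label{eq:malliavin}
|\Ee\,\chi\,\partial_sh_s(U)|\le C\sup_{\operatorname{supp}\chi}\bigl(|Q|+|\nabla Q|+|\nabla^2Q|+|\bm b|+|\nabla\bm b|\bigr).
\end{equation}

\emph{Size of the coefficients.}
On the support of $\chi$, each of $c_e$, $|\nabla c_e|$ and $|\nabla^2c_e|$ is at most $C\ell^4$. Hence $[\diag(c)]_2\le C\ell^4$. By \eqref{eq:calculus}, $[J^+]_2$ and $[Q]_2$ are at most $p^{C\gamma}$, with $C$ independent of $\gamma$.

The matrices $\nabla^2U_e$ are constant and mutually orthogonal, with Euclidean norm at most $\sqrt2$. It follows that
\[
|\bm b|+|\nabla\bm b|\le C[J^+]_1(|Q|+|\nabla Q|).
\]
Thus \eqref{eq:malliavin} is at most $p^{C_0\gamma}\sqrt N$ for an absolute constant $C_0$. Take $\gamma=1/(20C_0)$ and integrate over $0<s<\sigma^2$. We obtain
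\[
|\Ee h_{\sigma^2}(U)-\Ee h_0(U)|\le2e^{-n}+p^{1/20}N^{-1/10}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Local deletion}\label{sec:delete}

Theorem~\ref{thm:replace} requires the last $r$ columns to be replaced in advance. The next result shows that this moves the ordered absolute values by less than the noise level.

\begin{proposition}[Deletion is hidden by the noise]\label{prop:delete}
Let $\bm a,\bm a^\circ\in\R^d$ be the decreasing rearrangements of the absolute values of $x$ and $x^{(p-r)}$. Under \eqref{eq:regime}, $|\bm a-\bm a^\circ|/\sigma\to0$ in probability.
\end{proposition}

\begin{proof}
We may assume $r\ge1$. Let $\rho\le Cr/p$ be the fraction of entries replaced. For a level $t\ge0$, put $\tau(t)=d\,\mu\{|x|>t\}$. Let $D(\tau(t))$ be the number of coordinates of $\bm a$ above $t$, minus the corresponding number for $\bm a^\circ$.

The function $D$ is a difference of two counting functions, one for the removed entries and one for their replacements. Each has mean $\rho\tau$. By pairwise independence, each increment has variance at most its mean. Dyadic chaining on a grid of mesh $1/\rho$, with monotonicity between grid points, gives
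\[
\Ee\sup_{\tau\le T}D(\tau)^2\le C\ell^2(1+\rho T),\qquad T\le d.
\]
With probability $1-O(1/\ell)$, both counting functions vanish up to $1/(\rho\ell)$. Apply Markov's inequality at the $O(\ell)$ dyadic values of $T$ above this point. With high probability,
\begin{equation}\label{eq:D}
|D(\tau)|\le b(\tau):=\ell^3\sqrt{\rho\tau}\qquad\text{for all }\tau.
\end{equation}

Let $S(s,t)$ count the unreplaced entries with absolute value in $(s,t]$. The number of indices $i$ with $\min(a_i,a_i^\circ)\le s$ and $\max(a_i,a_i^\circ)>t$ is at most $(|D(\tau(t))|-S(s,t))_+$. Consequently,
\[
|\bm a-\bm a^\circ|^2\le2\iint_{0<s<t<\sqrt n}\bigl(|D(\tau(t))|-S(s,t)\bigr)_+\,ds\,dt.
\]
Substitute $\tau=\tau(t)$ and $\lambda=\tau(s)-\tau(t)$. The density of $|x_e|$ is log-concave, so its hazard rate is at least its value at $0$, which exceeds $1/2$. Hence $ds\,dt\le4\tau^{-2}\,d\lambda\,d\tau$.

The count $S(s,t)$ has mean at least $\lambda/2$ and variance at most $\lambda$. Thus $\Pp\{S<b\}\le16/\lambda$ for $\lambda>4b$. For $b\ge1$ this gives
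\[
\int_0^d\Ee(b-S)_+\,d\lambda\le C\ell b^2.
\]
Since $D$ is integer valued, only those $\tau$ with $b(\tau)\ge1$ contribute on the event \eqref{eq:D}. The expectation of $|\bm a-\bm a^\circ|^2$ restricted to that event is therefore at most
\[
C\ell\int_{1/(\rho\ell^6)}^d\frac{b(\tau)^2}{\tau^2}\,d\tau\le C\ell^8\rho\le C\ell^{11}N^{-7/10}=o(\sigma^2).\qedhere
\]
\end{proof}

\section{Application to the largest correlations}\label{sec:app}

\subsection{The exceedance graph}

Fix $\eps\in(0,1)$ and define $q$ and $u$ by
\[
q=\Pp\{|N(0,1)|>u\}=(2-\eps)\frac n{p-1}.
\]
Then $dq=(1-\eps/2)np$, $q\to0$, and $u\le2\sqrt\ell$. Changing $u$ by $O(1/\ell)$ changes its tail probability by a factor $1+o(1)$.

We hold back $\lceil\ell\rceil$ batches of $m=\lfloor n\ell^{-10}\rfloor$ observations each. Put $n_1=n-\lceil\ell\rceil m$ and
\[
W_{ab}=n^{-1/2}\sum_{i\le n_1}z_{ai}z_{bi}.
\]
Apart from loops, define the graphs
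\[
H=\{ab:|W_{ab}|\ge u\}\ \subseteq\ G=\{ab:|W_{ab}|>u-1/\ell\}.
\]
They do not depend on the reserved batches.

\begin{lemma}[Degrees and codegrees]\label{lem:graph}
With probability at least $1-e^{-\ell^3}$, the bound \eqref{eq:Jnorm} and the following statements hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|W_{aa}/\sqrt n-1|\le\ell^{-2}$ for all $a$, and $|W_{ab}|\le\ell^2$ for all $a\ne b$.
\item $G$ has degrees at most $(2-\eps/2)n$ and codegrees at most $\kappa_0:=n\ell^{-A/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from chi-square and normal tail bounds, with failure probability at most $e^{-c\ell^4}$. Given a row $z_a$ satisfying its bound in (i), the degree of $a$ minus one is binomial with mean $(2-\eps+o(1))n$.

Next condition on two rows $z_a,z_b$ satisfying their bounds in (i). For $c\notin\{a,b\}$, the variables $\pm W_{ac}\pm W_{bc}$ are normal with variance at most $2+4\ell^{-2}$. Hence $c$ is a common neighbor with probability at most $Ce^{-u^2}\le C\ell q^2$, independently over $c$. The expected number of these neighbors is at most $C\ell n^2/p\le Cn\ell^{1-A}$. Chernoff's bound and a union bound prove (ii).
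\end{proof}

\subsection{The smallest singular value}

We first show that the small singular directions carry little weight at every vertex. We then remove them with the reserved batches. Let $\gamma$ be as in Theorem~\ref{thm:smooth}, and set
\[
\beta=12+36/\gamma,\qquad \eta=\ell^{-\beta}.
\]
The constant $A$ is chosen sufficiently large in terms of $\beta$ alone. Let $J'$ consist of the columns $(a,i)$ of $J$ with $i\le n_1$.

\begin{proposition}[Local trace bound]\label{prop:local}
Let $\Pi_0$ be the spectral projection of $J_H'J_H'^\top$ corresponding to $[0,\eta]$. With high probability,
\[
\max_a\sum_{c:\,ac\in H}(\Pi_0)_{ac,ac}\le10\eta n/\eps.
\]
\end{proposition}

\begin{proof}
Take a smooth even function $w:\R\to[0,1]$ with $|w'|\le2\ell$. Require it to vanish exactly on $\{|t|\le u-1/\ell\}$ and to equal $1$ on $\{|t|\ge u\}$. Let $D$ be diagonal, with entries $w(W_{ab})$ for $a\ne b$ and $1$ for loops. Put
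\[
R=(DJ'J'^\top D+\eta I)^{-1},\qquad B=DRD,\qquad g_a=\frac1n\sum_cB_{ac,ac}.
\]
The matrix $B$ is a smooth function of $Z$, and $0\preceq B\preceq\eta^{-1}I$. Both $B$ and its first derivatives vanish outside $G\times G$.

The inverse of a principal submatrix of a positive definite matrix is dominated by the corresponding block of its inverse. Since $D=I$ on $H$,
\[
\Pi_0\preceq2\eta(J_H'J_H'^\top+\eta I)^{-1}\preceq2\eta B_{H,H}.
\]
It thus suffices to prove that $\max_ag_a\le5/\eps$ with high probability.

For $a\ne b$, write $e=ab$ and $\theta=n_1/n$, and define
\[
S_{ab}=\frac1n\sum_c\sum_{i\le n_1}z_{ci}z_{bi}B_{ac,e},\qquad X_{ab}=(1+g_a)S_{ab}-\theta B_{ee}.
\]
Directly from the definitions,
\begin{equation}\label{eq:shares}
S_{ab}+S_{ba}=(J'J'^\top B)_{ee}=1-\eta R_{ee}\le1.
\end{equation}
We will show that all the $X_{ab}$ are small.

\emph{A divergence identity.}
Define the vector field $\bm v$ by $v_{ci}=z_{bi}B_{ac,e}/n$ for $i\le n_1$, and by zero otherwise. Then $S_{ab}=\langle Z,\bm v\rangle$. We claim that, on the event of Lemma~\ref{lem:graph},
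\begin{equation}\label{eq:div}
\dv\bm v=\theta B_{ee}-g_aS_{ab}+E_{ab},\qquad|E_{ab}|\le C\ell^4\eta^{-2}\sqrt{\kappa_0/n}.
\end{equation}
Neighborhoods below refer to $G$, and sums over $i$ stop at $n_1$. Differentiating the factor $z_{bi}$ gives $\theta B_{ee}$.

With $D$ held fixed, $\partial B=-B(\partial J'J'^\top+J'\partial J'^\top)B$. By \eqref{eq:dJ}, this contributes
\begin{equation}\label{eq:twoterms}
-\frac1n\sum_{c'}y_{c'}\sum_cB_{ac,cc'}-\frac1n\sum_{c\in\cN(a)}\sum_{c'}y'_{cc'}B_{cc',e},
\end{equation}
where
\[
y_{c'}=n^{-1/2}\sum_iz_{bi}(J'^\top B)_{(c',i),e},\qquad
y'_{cc'}=n^{-1/2}\sum_iz_{bi}(BJ')_{ac,(c',i)}.
\]
By Cauchy--Schwarz and \eqref{eq:Jnorm}, both $\sum_{c'}y_{c'}^2$ and each $\sum_{c'}(y'_{cc'})^2$ are at most $C\ell\eta^{-2}$.

Since $y_a=S_{ab}$, the term $c'=a$ in the first sum of \eqref{eq:twoterms} equals $-g_aS_{ab}$. For $c'\ne a$, only common neighbors $c$ of $a$ and $c'$ contribute. Therefore
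\[
\sum_{c'\ne a}\Bigl(\sum_cB_{ac,cc'}\Bigr)^2\le\kappa_0\sum_{c\in\cN(a)}\sum_{c'}B_{ac,cc'}^2\le2n\kappa_0\eta^{-2}.
\]
The rest of the first sum is thus at most $C\eta^{-2}\sqrt{\ell\kappa_0/n}$ in absolute value. The second sum is at most $C\eta^{-2}\sqrt{\ell/n}$, because $\sum_{c,c'}B_{cc',e}^2\le2\eta^{-2}$.

Finally, differentiating $D$ contributes
\begin{equation}\label{eq:weights}
\frac1n\sum_{c\in\cN(a)}\ \sum_{c'\in\cN(c)\setminus\{c\}}W_{bc'}\,w'(W_{cc'})\,\frac{\partial B_{ac,e}}{\partial D_{cc',cc'}}.
\end{equation}
For $h\in G$,
\[
\frac{\partial B}{\partial D_{hh}}=(I-BJ'J'^\top)\bm e_h\bm e_h^\top RD+\text{its transpose}.
\]
On $G\times G$, the two outer factors have norms at most $C\ell/\eta$ and $1/\eta$. For $c'\ne b$, use $|W_{bc'}|\le\ell^2$ and Cauchy--Schwarz over $(c,c')$. These terms of \eqref{eq:weights} total at most $C\ell^4\eta^{-2}n^{-1/2}$. For $c'=b$, we have $W_{bb}\le2\sqrt n$, and at most $\kappa_0$ values of $c$ occur. Cauchy--Schwarz bounds these terms by $C\ell^2\eta^{-2}\sqrt{\kappa_0/n}$. This proves \eqref{eq:div}.

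\emph{Moments.}
Define $E_{ab}$ for all $Z$ by the equality in \eqref{eq:div}. Then $X_{ab}=\delta(\bm v)+E_{ab}$, with $\delta$ now the divergence in $Z$. On the event of Lemma~\ref{lem:graph},
\[
|\bm v|\le C\eta^{-1}n^{-1/2},\qquad|\nabla X_{ab}|\le(\ell/\eta)^C.
\]
For the second bound, restrict all matrices to $G$ and apply \eqref{eq:calculus}, using $[D]_1+[J_G']_1\le C\ell$. Note that $S_{ab}$ is an entry of $J'I_aJ'^\top B$, where $I_a$ projects onto the coordinates $(a,i)$.

Off that event, $|\bm v|$, $|\nabla X_{ab}|$ and $|E_{ab}|$ are at most $(p+|Z|)^C$. With $j=\lceil\ell\rceil$, the exceptional event therefore contributes at most $e^{-c\ell^2}$ to their $L^{2j}$ norms. Integration by parts gives
\[
\Ee X_{ab}^{2j}=(2j-1)\,\Ee\bigl[\langle\bm v,\nabla X_{ab}\rangle X_{ab}^{2j-2}\bigr]+\Ee\bigl[E_{ab}X_{ab}^{2j-1}\bigr].
\]
By H\"older's inequality,
\[
\|X_{ab}\|_{L^{2j}}\le\|E_{ab}\|_{L^{2j}}+\bigl(2j\,\bigl\||\bm v||\nabla X_{ab}|\bigr\|_{L^j}\bigr)^{1/2}
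\le(\ell/\eta)^C\bigl(\ell^{-A/4}+n^{-1/4}\bigr).
\]
This is at most $\ell^{-2}$ when $A$ is large in terms of $\beta$. Markov's inequality and a union bound give $\max_{a\ne b}|X_{ab}|\le1/\ell$ with high probability.

\emph{Conclusion.}
Let $g=\max_ag_a$. By \eqref{eq:shares}, uniformly over non-loops $e$,
\[
\frac{2\theta B_{ee}}{1+g}\le1+\frac2\ell.
\]
Sum over the edges at a vertex attaining $g$, and bound the loop term by $1/\eta$. Since $\theta\to1$,
\[
g\le(1-\eps/4+o(1))(1+g)+\frac1{\eta n}.
\]
Hence $g\le5/\eps$.
\end{proof}

\begin{proposition}[Conditioning up to the dimension count]\label{prop:smin}
With high probability, $s_{\min}(J_H(Z))\ge p^{-\gamma}$.
\end{proposition}

\begin{proof}
Condition on the first $n_1$ observations. With high probability, the codegrees of $H$ and the traces in Proposition~\ref{prop:local} are all at most $\kappa:=n\ell^{1-\beta}$. Assume this, and let $\cV_0\subseteq\R^H$ be the range of $\Pi_0$.

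Let $J_j$ consist of the columns of $J_H$ belonging to the $j$th reserved batch. Given $\cV_{j-1}$, with orthogonal projection $\Pi$, consider
\[
Q_j=\frac nm\,\Pi J_jJ_j^\top\Pi\qquad\text{acting on }\cV_{j-1}.
\]
Let $\cV_j$ be the span of its eigenvectors with eigenvalue below $1/2$. The subspaces decrease, so the trace bound $\kappa$ remains valid for $\Pi$.

\emph{Each batch reduces the dimension.}
Condition also on the earlier batches. The matrix $Q_j$ is an average of $m$ independent copies of $\Pi VV^\top\Pi$. Here the $a$th column of $V$ is $\sum_{c\in\cN(a)}y_c\bm e_{ac}$, and $y\sim N(0,I_p)$. Since $\Ee VV^\top$ is diagonal with entries $1$ or $2$, we have $\Ee Q_j\succeq I$.

The second moment of a Gaussian quadratic form gives
\[
\Ee|V^\top\Pi V|^2\le\sum_{a,b}\Bigl(\sum_c\Pi_{ac,bc}\Bigr)^2+2\sum_{a,b,c,c'}\Pi_{ac,bc'}^2.
\]
In the first sum, the terms $a=b$ total at most $2\kappa\tr\Pi$, by the trace bound. The terms $a\ne b$ total at most $4\kappa\tr\Pi$, by Cauchy--Schwarz and the codegree bound. The last term is at most $8\tr\Pi$.

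Each eigenvalue of $Q_j$ below $1/2$ contributes at least $1/4$ to $|Q_j-\Ee Q_j|^2$. Thus
\[
\Ee\dim\cV_j\le4\,\Ee|Q_j-\Ee Q_j|^2\le\frac{56\kappa}m\dim\cV_{j-1}\le\ell^{12-\beta}\dim\cV_{j-1}.
\]
Take $s=\lceil3\ell/((\beta-12)\log\ell)\rceil\le\ell$. Since $\dim\cV_0\le p^2$, we have $\cV_s=\{0\}$ with conditional probability at least $1-1/p$.

\emph{The accumulated loss.}
Suppose that $\cV_s=\{0\}$ and that \eqref{eq:Jnorm} holds. Take $\omega$ with $|J_H^\top\omega|\le1$, and put $d_j=\dist(\omega,\cV_j)$. Then $d_0\le\eta^{-1/2}$. Applying the definition of $\cV_j$ to the projection of $\omega$ onto $\cV_{j-1}$ gives
\[
d_j\le d_{j-1}+\sqrt{2n/m}\,\bigl(1+\|J_H\|d_{j-1}\bigr).
\]
Hence $1+d_j\le\ell^6(1+d_{j-1})$. It follows that
\[
|\omega|=d_s\le2\eta^{-1/2}\ell^{6s}\le2\ell^{6+\beta/2}p^{\gamma/2}\le p^\gamma.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

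Let $\Top_k(y)$ denote the $k$ largest absolute values of an array $y$, in decreasing order. The vector $\bm P_k$ is a coordinatewise transformation of $\Top_k(x)$.

\paragraph{Part (b).}
Once the $k$ pairs and their order are specified, $\bm P_k$ is a locally Lipschitz function of $Z$ on an open subset of $\R^{np}$. If $k>np$, its image has Lebesgue measure zero in $\R^k$. There are finitely many specifications, while $\bm\Gamma_k$ has a density. This proves singularity. Letting every coordinate of $\bm s$ tend to infinity gives $\Delta_{n,k}=1$.

\paragraph{Part (a): reductions.}
It suffices to take $k=\lfloor(1-\eps)np\rfloor$. Pairwise independence and $\phi_n\le C\phi$ show that changing $f$ to $\tilde f$ changes $\bm T_n$ in $L^2$ by at most $C\|f-\tilde f\|_{L^2(\phi)}$. We may therefore assume that $f$ is Lipschitz with compact support.

Write $\approx$ for equality up to $o(1)$, uniformly over Borel functions $F:\R^k\to[0,1]$. For every fixed bounded Lipschitz function $\psi$, we will prove
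\begin{equation}\label{eq:goal}
\Ee\,\psi(\bm T_n)F(\Top_k(x))\approx\Ee\psi(\bm T)\;\Ee F(\Top_k(x^{(1)})).
\end{equation}
Approximating orthant indicators from above and below by finitely many Lipschitz functions then gives uniformity in $\bm s$.

For the i.i.d.\ array $x^{(1)}$, the $p$-values are uniform. By \citet{DF}, the first $k\le d/2$ uniform spacings, multiplied by $d+1$, are within $O(k/d)$ in total variation of independent standard exponentials. Changing the multiplier to $d$ costs $O(\sqrt k/d)$. Since $k/d\to0$, part (a) follows from \eqref{eq:goal}.

\paragraph{Adding the noise.}
Represent $Z=\sqrt{1-\zeta}\,Z^\circ+\sqrt\zeta\,Y$, with $Z^\circ,Y$ independent standard Gaussian matrices and $\zeta=p^{-3\gamma}$. Construct $W$ and $H$ from $Z^\circ$. Lemma~\ref{lem:graph} and Proposition~\ref{prop:smin} show that the hypotheses of Theorem~\ref{thm:smooth} hold with high probability.

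Bernstein's inequality for sums of products of normal variables gives, with high probability,
\[
\max_e|x_e-W_e|\le C\ell\bigl(\sqrt\zeta+\sqrt{(n-n_1)/n}+\ell/\sqrt n\bigr)\le\ell^{-2},\qquad\max_e\sigma|\xi_e|\le\ell^{-2}.
\]
The number of pairs with $|x_e|>u+1/\ell$ has mean $(1-\eps/2+o(1))np$ and variance at most its mean. It exceeds $k$ with high probability. Hence, with high probability, the $k$ largest absolute values of both $x$ and $x+\sigma\xi$ occur at pairs of $H$.

Also $\bm T_n(Z)-\bm T_n(Z^\circ)\to0$ in $L^2$. Indeed, each summand of this difference has conditional mean zero given the rows of $Z$ and $Z^\circ$ at either endpoint. The summands are thus uncorrelated, and each tends to zero in $L^2$. We may therefore replace $\psi(\bm T_n(Z))$ by $\psi(\bm T_n(Z^\circ))$, apply Theorem~\ref{thm:smooth} conditionally on $Z^\circ$, and change back. This gives
\[
\Ee\,\psi(\bm T_n)F(\Top_k(x))\approx\Ee\,\psi(\bm T_n)F(\Top_k(x+\sigma\xi)).
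\]

\paragraph{Replacing the columns.}
Condition on $Z$ and $x^{(p-r)}$. By symmetry of the noise, $\Top_k(x+\sigma\xi)$ has the law of $\Top_k(\bm a+\sigma\xi)$. The same holds for $x^{(p-r)}$ and $\bm a^\circ$. The total variation distance between $\bm a+\sigma\xi$ and $\bm a^\circ+\sigma\xi$ is at most $|\bm a-\bm a^\circ|/\sigma$. By Proposition~\ref{prop:delete}, we may replace $x+\sigma\xi$ by $x^{(p-r)}+\sigma\xi$ inside $F$.

Let $\bm T_n^{(j)}$ be the centered, normalized sum of $f$ over the entries of $x^{(j)}+\sigma\xi$. Pairwise independence gives
\[
\Ee|\bm T_n-\bm T_n^{(p-r)}|^2=O(\sigma^2+r/p)=o(1).
\]
When no $\dagger$ occurs, both $\bm T_n^{(j)}$ and $\Top_k(x^{(j)}+\sigma\xi)$ are functions of $\cY_j$. Theorem~\ref{thm:replace} now yields
\begin{equation}\label{eq:iid}
\Ee\,\psi(\bm T_n)F(\Top_k(x))\approx\Ee\,\psi(\bm T_n^{(1)})F(\Top_k(x^{(1)}+\sigma\xi)).
\end{equation}

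\paragraph{The independent array.}
We finish with an independent proxy, in the spirit of \citet{Shi}. In $x^{(1)}+\sigma\xi$, replace each entry of absolute value above $u$ by a fresh draw conditioned to lie in $[-u,u]$. The centered sum of the resulting array is exactly independent of the positions and values of the exceedances. It differs from $\bm T_n^{(1)}$ by $O(\sqrt q)$ in $L^2$, and it converges in law to $\bm T$. With high probability there are more than $k$ exceedances. The right side of \eqref{eq:iid} is thus
\[
\approx\Ee\psi(\bm T)\;\Ee F(\Top_k(x^{(1)}+\sigma\xi)).
\]

It remains to remove the noise from the i.i.d.\ array. On $[-\ell-1,\ell+1]$ we have $|(\log\phi_n)'|\le C\ell$ and $|(\log\phi_n)''|\le C$. Taylor expansion shows that the density of a noisy entry is $\phi_n\{1+O(\sigma^2\ell^2)\}$ on $[-\ell,\ell]$. The event $|\sigma\xi_e|>1$ is negligible in this expansion, since $\sigma^{-2}\gg\ell^2$.

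Record an entry only if its absolute value lies in $(u,\ell]$. The chi-square divergence between the noisy and noiseless records of one entry is $O(q\sigma^4\ell^4)$. For all $d$ entries it tends to zero, because $dq\sigma^4\ell^4\le N^{-1/5}\ell^4$. In both arrays, the records determine the top $k$ with high probability. This proves \eqref{eq:goal} and the theorem.\qed

\subsection{Calibration of adaptive tests}

The uniformity over events in Theorem~\ref{thm:main} removes the need for a separate joint limit theorem for each test.

\begin{corollary}[Arbitrary statistics of the extremes]\label{cor:tests}
Assume the conditions of Theorem~\ref{thm:main}(a), with $K=1$ and $\Sigma_f=1$. Let $h_n:\R^k\to\R$ be any Borel functions such that $h_n(\bm\Gamma_k)$ has a continuous distribution function $G_n$. Let $\Phi$ be the standard normal distribution function. Then
\[
\bigl(1-\Phi(T_n),\ 1-G_n(h_n(\bm P_k))\bigr)
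\]
converges in law to a pair of independent uniform variables.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) to the sets $\mathcal A=\{G_n\circ h_n\le t\}$, for which $\Pp\{\bm\Gamma_k\in\mathcal A\}=t$.
\end{proof}

For example, $h_n$ may be a higher criticism or Berk--Jones statistic restricted to the $k$ smallest $p$-values. It may also be a sum of the largest squared correlations, with the number of terms selected from $\bm P_k$. Its combination with the sum test can be calibrated as though the two were independent. No limit law for $G_n$ is required.

\begin{remark}[Unknown continuous margins]
Following \citet{BD}, replace each data column by a fresh Gaussian sample arranged in the same rank order. For i.i.d.\ observations with independent, continuously distributed components, the transformed data are exactly standard Gaussian. Theorem~\ref{thm:main} and Corollary~\ref{cor:tests} therefore hold for these randomized normal-score correlations under any continuous margins.
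\end{remark}

\section{Discussion and extensions}

The constant in the threshold arises from \eqref{eq:shares}. Each correlation uses one degree of freedom, shared between its two endpoints. A variable can therefore support almost $2n$ extreme correlations, although it has only $n$ coordinates.

Several questions remain open. We have not optimized $A$, and the proof does not cover bounded $p/n$, where the codegrees are of order $n$. For $p\ge n$, correlation matrices of rank $n$ form a manifold of dimension $(n-1)(p-n/2)$, and we conjecture that this number gives the threshold there. Theorem~\ref{thm:main}(b) disproves the Poisson law for $k>np$, but it does not decide whether independence from the sum also fails in that range. Finally, the nonrandomized rank statistics treated by \citet{Shi} are discrete, so they would need an arithmetic substitute for Theorem~\ref{thm:smooth}.

\end{document}
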